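\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\def\O{\mathcal{O}}
\def\R{\mathbb{R}}

\title{\textbf{Acceleration via Hard Switching: Predetermined Coefficients and Explicit Optimistic Discretization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Switching Gradient Method (SGM) descends the objective at nearly feasible points and the constraint elsewhere. For smooth convex problems, Upadhyay, Moon, and Hashemi obtained only the non-smooth complexity $\O(\epsilon^{-2})$. They asked whether SGM, or another duality-free switching method, can profit from smoothness as gradient descent does. We answer both questions. First, no step size rule gives SGM the rate of gradient descent: on a two-dimensional problem it needs $\Omega(\epsilon^{-3/2})$ iterations, even with negative steps chosen with full knowledge of the problem. Second, the same switching directions, combined with coefficients fixed before the run, reach an $\epsilon$-solution at the last iterate in $\tilde\O(\epsilon^{-1/2})$ iterations, which is optimal up to logarithms. With a fixed switching tolerance this requires a strictly feasible start. With a predetermined tolerance schedule it requires no constraint qualification. Both results rest on a fixed sequence of explicit steps that reproduces a backward Euler step across the discontinuity with polylogarithmic overhead. The same construction gives a fixed-step subgradient method that attains Nesterov's accelerated rate, up to logarithms, on the maximum of any two smooth, Lipschitz, convex functions.
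\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{P}\tag{P}
w^\ast\in\arg\min_{w\in\R^d} f(w)\qquad\text{subject to}\quad g(w)\le 0,
\end{equation}
where $f$ and $g$ are convex, and we measure accuracy as follows.

\begin{definition}
A point $w$ is an $\epsilon$-solution of \eqref{P} if $f(w)-f(w^\ast)\le\epsilon$ and $g(w)\le\epsilon$.
\end{definition}

The Switching Gradient Method \cite{polyak,shor,nesterov} iterates
\begin{equation}\label{SGM}\tag{SGM}
w_{t+1}=w_t-\eta_tu_t,\qquad
u_t=\begin{cases}\nabla f(w_t),& g(w_t)\le\epsilon,\\ \nabla g(w_t),& g(w_t)>\epsilon.\end{cases}
\end{equation}
An iteration costs one comparison, one gradient, and one vector addition. For Lipschitz functions, SGM has the optimal complexity $\O(\epsilon^{-2})$, as does Gradient Descent (GD) without constraints.

Smoothness improves the complexity of GD to $\O(\epsilon^{-1})$, and momentum improves it to $\O(\epsilon^{-1/2})$. For SGM, the smooth analysis of Upadhyay, Moon, and Hashemi \cite{umh} still gives $\O(\epsilon^{-2})$. They argue informally that the discontinuous and skew-symmetric switching dynamics are responsible, and they propose soft switching and an optimistic (backward Euler) discretization as remedies. Their implicit method would have complexity $\O(\epsilon^{-1})$ if its equation could be solved at a constant step size. The guarantees for all of their explicit methods remain $\O(\epsilon^{-2})$.

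\subsection{Contribution}
We address the two questions raised in \cite{umh}. The first concerns SGM itself.
\begin{center}\it Q1: Can a good choice of step sizes give SGM the smooth rate of GD?\end{center}
It cannot. Theorem~\ref{thm:lower} gives an $\Omega(\epsilon^{-3/2})$ lower bound that holds for all real step size sequences at once. The second question is therefore the essential one.
\begin{center}\it Q2: How fast can a duality-free switching method be if it only adds vectors?\end{center}
We take the restriction literally. Every iterate must be the initial point minus a linear combination of past switching directions, with coefficients that are \emph{fixed in advance}. This rules out line searches, inner products, normalization, multiplier estimates, and any branching other than the switch.

Such methods can be fully accelerated.
\begin{itemize}
\item Theorem~\ref{thm:prox} computes the proximal map of $\max\{f_1,f_2\}$ from subgradients and fixed coefficients alone. Up to logarithms, the cost is the same as for a smooth function.
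\item Theorem~\ref{thm:max} deduces the complexity $\tilde\O(\epsilon^{-1/2})$ for a fixed-step subgradient method on these non-smooth functions. No sharpness or non-degeneracy is assumed.
\item Theorem~\ref{thm:stationary} obtains $\tilde\O(\epsilon^{-1/2})$ for \eqref{P} from a strictly feasible start. It uses only the vector field of SGM, with the constraint rescaled by a constant.
\item Theorem~\ref{thm:free} obtains $\tilde\O(\epsilon^{-1/2})$ without any constraint qualification, by letting the tolerance and the scale follow a fixed schedule.
\end{itemize}
All of these guarantees are for the last iterate. Thus neither discontinuity nor skew-symmetry prevents acceleration, once the method may keep a few vectors in memory.

\subsection{Related Work}
Variants of SGM with tolerance schedules, or with separate step sizes for the two kinds of steps, appear in \cite{lanzhou,bayandina}. For general convex problems their complexity is $\O(\epsilon^{-2})$. To our knowledge, this is also the best published bound for explicit switching methods with predetermined coefficients on smooth convex problems \cite{umh}.

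The exponent $1/2$ is known for \emph{adaptive} algorithms. Those of \cite{nesterov,xu,zhanglan,deng,fcbio} use function values and either solve quadratic subproblems or search over a level or a multiplier. When only the gradient of an active piece is available, survey descent \cite{hanlewis} and bundle-level methods \cite{zhangsra,linzhang} exploit piecewise smoothness, and those of Lin and Zhang \cite{linzhang} are accelerated. They too use function values to build models, which they then solve. Our contribution is that for one constraint, or two pieces, none of this adaptivity is necessary.

Methods with predetermined coefficients are called fixed-step or oblivious \cite{drori,arjevani}. Step sizes alone can accelerate GD \cite{silver}, and negative ones can make gradient descent-ascent converge \cite{negative}. Theorem~\ref{thm:lower} limits what either device can do for SGM.

We borrow several ideas. Geometrically decaying steps for sharp problems go back to Shor and Goffin \cite{shor,goffin}. Lemma~\ref{lem:relay} is a form of the robustness of redundant expansions to imperfect comparators \cite{beta}. Backward Euler is known to remove chattering in sliding mode control \cite{acary}. Lemma~\ref{lem:long} is a standard inexact accelerated proximal point argument \cite{guler}. The new ingredient is the routine of Section~\ref{sec:implicit}.

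\subsection{Organization}
Section~\ref{sec:background} defines the class of methods, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:implicit} constructs the optimistic step. Section~\ref{sec:acc} derives the accelerated methods, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:background}
Throughout, $f$ and $g$ are convex, $G$-Lipschitz, and $L$-smooth, the last meaning that their gradients are $L$-Lipschitz. We assume $\|w_1-w^\ast\|\le D$ and put
\[
\chi=2+\frac{LD^2+GD}{\epsilon}.
\]
We write $[a]_+=\max\{a,0\}$, and $\mathbb I\{\cdot\}$ denotes an indicator. The backward Euler step of length $H$ for a closed proper convex function $\Psi$ is
\[
\prox_{H\Psi}(y)=\arg\min_w\ \Psi(w)+\frac{\|w-y\|^2}{2H}.
\]

\begin{definition}[Predetermined Switching Method]
A predetermined switching method runs
\begin{equation}\label{PSM}\tag{PSM}
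w_{t+1}=w_1-\sum_{s=1}^t h_{t,s}u_s,\qquad
u_s=\begin{cases}\nabla f(w_s),& g(w_s)\le\epsilon_s,\\ \rho_s\nabla g(w_s),& g(w_s)>\epsilon_s,\end{cases}
\end{equation}
for $t=1,\dots,T$ and returns $w_{T+1}$. The numbers $T$, $h_{t,s}\in\R$, $\rho_s\ge0$, and $\epsilon_s\in(0,+\infty]$ depend only on the target accuracy and the constants of the problem class. The method has a \emph{stationary field} if $\epsilon_s=\epsilon$ and $\rho_s=\rho$ for all $s$.
\end{definition}

SGM corresponds to $h_{t,s}=\eta_s$. Its heavy ball, extragradient, and optimistic versions correspond to other arrays. A stationary field is exactly the field of SGM for the equivalent constraint $\rho g\le0$ with tolerance $\rho\epsilon$.

We also need the unconstrained counterpart of this definition.

\begin{definition}[Two-Piece Function]
A two-piece function is $F=\max\{f_1,f_2\}$, where $f_1$ and $f_2$ are convex, $G$-Lipschitz, and $L$-smooth. An oracle with noise $\xi$ answers a query $w$ with a vector within distance $\xi$ of $\nabla f_i(w)$, for some $i$ with $f_i(w)=F(w)$. It reveals neither $i$ nor $F(w)$. A \emph{predetermined routine} with input $y$ is one whose queries and output all equal $y$ minus fixed linear combinations of earlier answers.
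\end{definition}

Every method constructed below stores an absolute constant number of vectors.

\section{Step Sizes Alone Cannot Recover the Smooth Rate}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1/64]$ there is an instance of \eqref{P} in $\R^2$, with $L=3$, $G=2$, $D=4$, and $g(w_1)\le-1/2$, that has the following property. Run \eqref{SGM} with any real step sizes $\eta_t$, and let
\[
T\le \epsilon^{-3/2}/256.
\]
Then none of $w_1,\dots,w_T$ is an $\epsilon$-solution. Neither is any convex combination of those among them that satisfy $g(w_t)\le\epsilon$.
\end{theorem}

The instance does not depend on the step sizes. The theorem therefore covers Polyak steps, line searches, and any rescaling of the constraint gradient. It also covers the averaged output used for SGM in \cite{umh}. The instance is a narrowing valley of width about $\sqrt\epsilon$. A step inside the valley gains only $\O(\epsilon^{3/2})$, and whatever a longer step gains is lost on the way back.

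Softening the switch by a fixed amount does not help either. The soft methods of \cite{umh} give $\nabla g$ the weight $\sigma_\beta(g(w)-\epsilon)$, where $\sigma_\beta(a)=\min\{1,[1+\beta a]_+\}$. It is conjectured there that $\beta$ can be independent of $\epsilon$, which would make the implicit step easy to compute. However, take $f(w)=-w$ and $g(w)=w$ on $\R$. The soft field $2\sigma_\beta(w-\epsilon)-1$ is nondecreasing and vanishes at $w=\epsilon-1/(2\beta)$. Neither the explicit nor the implicit method leaves this point, and its objective gap exceeds $\epsilon$ unless $\beta\ge1/(4\epsilon)$. We therefore work with the discontinuity directly.

\section{Explicit Optimistic Discretization}\label{sec:implicit}
Our main tool is the following theorem.

\begin{theorem}\label{thm:prox}
For every $H>0$ and integer $R\ge1$ there is a predetermined routine, depending only on $H$, $L$, and $R$, that makes $\O(\sqrt{1+HL}\,R^3)$ queries and has the following property. For every two-piece function $F$, every oracle with noise at most $4^{-R}G$, and every input $y$, its output $\hat p$ satisfies
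\[
\|\hat p-\prox_{HF}(y)\|=\O(2^{-R}HG).
\]
The hidden constants are absolute.
\end{theorem}

Momentum assembles a long implicit step from short ones (Lemma~\ref{lem:long}). It is thus enough to compute $p=\prox_{\eta F}(y)$ for $\eta\le\ell/L$, where $\ell>0$ is a small absolute constant.

\subsection{The Difficulty}
The implicit equation is
\[
p=y-\eta\big[(1-\theta)\nabla f_1(p)+\theta\nabla f_2(p)\big]
\]
for an unknown $\theta\in[0,1]$. A predetermined routine cannot multiply a vector by a computed number, so the switches themselves must produce the weight $\theta$.

There are three obstacles. First, $\theta$ may be arbitrarily close to $0$ or $1$, so the problem has no uniform sharpness that decaying steps could exploit. Second, answers with large coefficients must come from points very close to $p$, or curvature will bias them. Third, the second piece may appear for the first time at any query, and its effect may then have to be cancelled without branching.

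\subsection{The Routine}
Let $U(w)$ denote $\eta$ times the answer at $w$, and let $q=4/5$. Start from $x=y$ and repeat $x\leftarrow y-U(x)$ a total of $R$ times. Then run $R$ rounds, with $r=4,2,1,\dots,2^{3-R}$. In each round, let $N$ be the least integer with $q^N\le\ell^2r$, and do the following.
\begin{enumerate}
\item \textbf{Probe.} Set $b_0=U(x)$ and $m=\frac12\big(b_0+U(y-b_0)\big)$.
\item \textbf{Land.} Set $z=x$. For $k=0,\dots,N-1$, update
\[
z\leftarrow z-rq^k\big(U(z)-m\big).
\]
\item \textbf{Mix.} Set $b_1=U(z)$, $b_2=U\big(z+\ell r(y-z-b_1)\big)$, and $v=b_1$. Write
\[
S_\delta(e)=U(z+\delta e)-U(z-\delta e).
\]
For $k=0,\dots,N-1$, update
\[
v\leftarrow v-q^k\big[S_{\ell r}(v-y+z)+S_r(v-b_1)+S_r(v-b_2)\big].
\]
\item \textbf{Step.} Set $x\leftarrow y-v$.
\end{enumerate}
The output is the final $x$. This routine is predetermined and makes $\O(R^2)$ queries.

If the probe sees both pieces, subtracting $m$ makes the two sides of the surface $\{f_1=f_2\}$ push with equal strength, whatever $\theta$ is. The landing loop then moves $z$ onto the surface.

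On the surface, $S_\delta(e)$ is approximately the jump of the gradient times the sign of the normal component of $e$. The discontinuity thus acts as a comparator. In the mixing loop three comparators vote, and they drive the normal component of $v$ to a median. That median is the mixing weight clipped to $[0,1]$. The two different radii keep the vote correct when the probe misses the surface.

\begin{lemma}\label{lem:short}
There is an absolute constant $\ell>0$ such that, if $\eta\le\ell/L$ and the noise is at most $4^{-R}G$, the output satisfies $\|x-\prox_{\eta F}(y)\|=\O(2^{-R}\eta G)$.
\end{lemma}

\section{Accelerated Methods with Predetermined Coefficients}\label{sec:acc}
\subsection{The Subgradient Method for Two Pieces}
\begin{theorem}\label{thm:max}
There is an array $h_{t,s}$, depending only on $L,G,D,\epsilon$, with
\[
T=\O\Big(\sqrt{1+LD^2/\epsilon}\ \log^3(2+GD/\epsilon)\Big),
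\]
such that the following holds for every two-piece function $F$. If $u_s$ is the gradient of an active piece at $w_s$ and $w_{t+1}=w_1-\sum_{s\le t}h_{t,s}u_s$, then
\[
F(w_{T+1})\le\min_{\|w-w_1\|\le D}F(w)+\epsilon.
\]
\end{theorem}
\begin{proof}
Let $H=D^2/\epsilon$. The point $p=\prox_{HF}(w_1)$ satisfies $F(p)\le F(w)+\epsilon/2$ whenever $\|w-w_1\|\le D$. Theorem~\ref{thm:prox} with $R=\O(\log(2+GD/\epsilon))$ approximates $p$ within $\epsilon/(2G)$.
\end{proof}

After scaling the constants, the theorem applies to the penalty $f+\rho[g-\epsilon]_+$. In \cite{umh}, the non-differentiability of this penalty is offered as evidence that the rate $\epsilon^{-2}$ is inherent to SGM. For fixed $\rho$, that non-differentiability costs a fixed-step method only logarithmic factors.

\subsection{The Vector Field of SGM}
The field of SGM is in general not a subgradient field, since it hides $\nabla f$ outside $\{g\le\epsilon\}$. It nevertheless suffices for acceleration.

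\begin{theorem}\label{thm:stationary}
Assume $g(w_1)\le-\nu<0$, and let $\Lambda=1+(LD^2+GD)/\nu$. There is a predetermined switching method with a stationary field, depending only on $L,G,D,\nu,\epsilon$, whose last iterate is an $\epsilon$-solution of \eqref{P} after
\[
T=\O\big(\Lambda\sqrt\chi\,\log^5(\Lambda\chi)\big)
\]
iterations. The scale $\rho$ is polynomial in $\Lambda\chi$.
\end{theorem}

The instance of Theorem~\ref{thm:lower} has $\Lambda=\O(1)$. On the same problem class and with the same directions, the best step sizes therefore need $\Omega(\epsilon^{-3/2})$ iterations, while one fixed array needs $\tilde\O(\epsilon^{-1/2})$.

\subsection{Removing the Constraint Qualification}
The classical guarantee for SGM needs neither a Slater point nor a Lagrange multiplier. Acceleration can keep this feature.

\begin{theorem}\label{thm:free}
There is a predetermined switching method, depending only on $L,G,D,\epsilon$, whose last iterate is an $\epsilon$-solution of \eqref{P} after
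\[
T=\O\Big(\sqrt{1+LD^2/\epsilon}\ \log^4\chi\Big)
\]
iterations.
\end{theorem}

Up to the logarithmic factor, this is the optimal complexity of unconstrained smooth convex minimization \cite{nesterov}. The method takes implicit steps on penalties whose objective weight is halved each time, and it undoes any step that ends too far from feasibility. Undoing needs no branch. At an infeasible endpoint the displacement is a known combination of $\nabla f$ and $\nabla g$, so the switch itself can add it back.

\section{Conclusion}\label{sec:conclusion}
No step size rule lets SGM match GD on smooth problems. With a constant number of stored vectors, however, hard switching matches accelerated GD up to logarithms, even when every coefficient is fixed beforehand. The optimistic step proposed in \cite{umh} leads to this rate, and it can be computed explicitly without softening the switch.

The constructions assume exact arithmetic. Their constants and logarithmic factors have not been optimized, and we make no claim about practical speed. They treat one smooth constraint. We do not know whether a predetermined method can accelerate when $g$ is a maximum of several smooth constraints and only the most violated one is seen. We also do not know whether Theorem~\ref{thm:free} holds with a stationary field.

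\begin{thebibliography}{99}
\bibitem{xu} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:lower}}
Let $\kappa=4\sqrt\epsilon\le1/2$ and $\alpha=4\epsilon=\kappa^2/4$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(a)=\min\{[a]_+,\kappa\}$. For $w=(s,y)$ define
\[
h=\psi(y-\kappa s)+\psi(-y-\kappa s),\qquad f=\alpha s-y+h,\qquad g=y+h,
\]
and take $w_1=(3,-1)$. Both functions are convex, $3$-smooth, and $2$-Lipschitz. Also $g(w_1)\le-1+\kappa\le-1/2$.

The origin is feasible and has objective value $0$. Every feasible point has $y\le0$. Since $\psi(a)\ge\max\{0,\kappa a-\kappa^2/2\}$, such a point satisfies
\[
f\ge|y|+\alpha\max\{s,-3s-2\}.
\]
Hence a solution $w^\ast$ exists, $f(w^\ast)\le0$, and $w^\ast\in[-2/3,0]\times[-\alpha,0]$. In particular, $\|w_1-w^\ast\|\le4$.

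We use the potential
\[
V(s,y)=s+\max\{\mu_+y,\mu_-y\},\qquad
\mu_+=\frac{\kappa^2}{1+\kappa},\quad \mu_-=\frac{\alpha-\kappa^2}{1+\kappa}.
\]
Here $\mu_-<0<\alpha\le\mu_+$ and $|\mu_\pm|\le\kappa^2$, so $s\le V\le s+\kappa^2|y|$.

Consider a point with $V\ge1$. Then $s\ge1-\kappa^2|y|$, so $-|y|-\kappa s<0$ and locally $h=\psi(|y|-\kappa s)$. If $y<0$, then $h\le\kappa(1+\kappa^3)|y|\le|y|$. If $0\le y\le\epsilon$, then $h$ vanishes near the point. It follows that $g\le\epsilon$ exactly when $y\le\epsilon$.

Put $\pi=\psi'(|y|-\kappa s)\in[0,\kappa]$. The switching direction $u$ is orthogonal to $(1,\mu)$, where
\[
\begin{aligned}
u&=(-\kappa\pi,\,1+\pi), & \mu&=\frac{\kappa\pi}{1+\pi} &&\text{if } y>\epsilon,\\
u&=(\alpha-\kappa\pi,\,-1-\pi), & \mu&=\frac{\alpha-\kappa\pi}{1+\pi} &&\text{if } y\le\epsilon.
\end{aligned}
\]
In both cases $\mu\in[\mu_-,\mu_+]$. For any real step size, the next point $(s',y')$ therefore satisfies
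\[
V(s',y')\ge s'+\mu y'=s+\mu y.
\]
If $\pi=\kappa$, the right side equals $V(s,y)$. Otherwise $|y|<\kappa(s+1)\le\kappa(V+1)$, and the right side is at least $V-2\kappa^3(V+1)$.

Since $V(w_1)\ge3$, induction gives
\[
V(w_t)+1\ge4(1-2\kappa^3)^{t-1}\ge2\qquad\text{for all } t\le\frac1{4\kappa^3}=\frac{\epsilon^{-3/2}}{256}.
\]
Each such iterate with $g\le\epsilon$ has $y\le\epsilon$, and so
\[
\alpha s-y\ge\alpha-\alpha\kappa^2|y|-y\ge2\epsilon.
\]
The left side is a linear minorant of $f$. Thus every convex combination of these iterates has objective gap at least $2\epsilon$. The remaining iterates have $g>\epsilon$. \qed

\section{Proof of Lemma \ref{lem:short}}
We begin with a scalar lemma. Recall that $q=4/5$.

\begin{lemma}\label{lem:relay}
Let $b>0$ and $t_{k+1}=t_k-q^kd_k$. Suppose that $|d_k|\le4b$ always, that $d_k\ge b$ whenever $t_k>\omega$, and that $t_0\le\omega+5b$. Then $t_k\le\omega+5bq^k$ for all $k$.
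\end{lemma}
\begin{proof}
Assume the bound at $k$. Whether or not $t_k>\omega$, we get $t_{k+1}\le\omega+4bq^k=\omega+5bq^{k+1}$.
\end{proof}

In the rest of this proof, $\O(\cdot)$ hides absolute constants that do \emph{not} depend on $\ell$. We fix $\ell\le1/16$ last, sufficiently small.

Let $p=\prox_{\eta F}(y)$, and put
\[
a_i=\eta\nabla f_i(p),\quad n=a_2-a_1,\quad J=\|n\|,\quad c=\eta(f_2-f_1),\quad \zeta=4^{-R}\eta G.
\]
Optimality of $p$ gives $\theta\in[0,1]$ such that
\begin{equation}\label{eq:kkt}
y-p=a_1+\theta n,\qquad \theta=0\text{ if }c(p)<0,\qquad \theta=1\text{ if }c(p)>0.
\end{equation}
Call the index of the piece used by the oracle the \emph{label} of a query. Label $1$ implies $c\le0$ at the query, and label $2$ implies $c\ge0$. For a query $w$ with label $i$,
\begin{equation}\label{eq:local}
\|U(w)-a_i\|\le\ell\|w-p\|+\zeta.
\end{equation}
Moreover, $\|\nabla c(w)-n\|\le2\ell\|w-p\|$ for all $w$.

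\paragraph{A crude bound for one round.}
Consider a round with input $x$ and output $x^+$. Let $Z$ be the largest distance from $p$ of a query in this round, and let $B=\ell Z+J+\zeta$. Every answer is within $B$ of $y-p$. Since $\sum_kq^k\le5$, throughout the round we have
\begin{equation}\label{eq:range}
\|z-x\|\le10rB,\qquad \|v-(y-p)\|\le31B.
\end{equation}
Substituting these bounds into the query points gives $Z=\O(\|x-p\|+B)$. For small $\ell$ it follows that $B=\O(\ell\|x-p\|+J+\zeta)$. Hence
\begin{equation}\label{eq:crude}
\|x^+-p\|\le\tfrac12\|x-p\|+\O(J+\zeta).
\end{equation}

\paragraph{The contraction claim.}
We show that
\begin{equation}\label{eq:claim}
\|x-p\|\le rJ\quad\text{and}\quad\zeta\le\ell rJ\qquad\Longrightarrow\qquad\|x^+-p\|\le rJ/2.
\end{equation}
Replacing $f_i(w)$ by $f_i(Jw)/J^2$ preserves smoothness and divides all points and answers by $J$. We may therefore assume $J=1$.

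Then $B=\O(1)$. By \eqref{eq:range}, every query is within $\O(r)$ of $p$, except possibly the probe point
\[
x'=y-b_0,
\]
which is within $\O(1)$. By symmetry, assume that the query defining $b_0$ has label $1$. Then $c(x)\le0$ and
\begin{equation}\label{eq:probe}
x'=p+\theta n+\O(\ell r).
\end{equation}

\paragraph{Landing.}
The $k$th landing step changes $c(z)$ by
\[
-rq^k\big(\langle n,U(z)-m\rangle+\O(\ell)\big).
\]

Suppose first that $x'$ has label $2$. Then $c(x)\ge-2r$. Indeed, if $c(p)\ge0$, compare $x$ with $p$. If $c(p)<0$, then $\theta=0$, and we compare $x$ with $x'$ using \eqref{eq:probe} and $c(x')\ge0$.

In this situation $m=(a_1+a_2)/2+\O(\ell)$. So $\langle n,U(z)-m\rangle$ equals $1/2+\O(\ell)$ for label $2$ and $-1/2+\O(\ell)$ for label $1$. Apply Lemma~\ref{lem:relay} to both $c$ and $-c$, with $b=2r/5$ and $\omega=0$. The final $z$ satisfies
\[
|c(z)|\le2rq^N\le2\ell^2r^2.
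\]

Suppose instead that $x'$ has label $1$. Now $m=a_1+\O(\ell)$, and the inner product is $1+\O(\ell)$ for label $2$ and $\O(\ell)$ for label $1$. The lemma still applies to $c$ and gives $c(z)\le2\ell^2r^2$. In addition, \eqref{eq:probe} yields
\[
0\ge c(x')=c(p)+\theta\big(1+\O(\ell)\big)+\O(\ell r).
\]
Since $\theta>0$ implies $c(p)\ge0$, we obtain $\theta=\O(\ell r)$. In particular $\theta<1$, so $c(p)\le0$.

Let $A\ge2$ be an absolute constant, to be chosen below. We have shown that one of two alternatives holds:
\begin{itemize}
\item[(a)] $|c(z)|\le A\ell^2r^2$;
\item[(b)] $c(z)<-A\ell^2r^2$, $\ c(p)\le0$, and $\theta=\O(\ell r)$.
\end{itemize}

\paragraph{Mixing.}
For $0<\delta\le r$ and $\|e\|=\O(1)$,
\begin{equation}\label{eq:test}
\frac{c(z+\delta e)}{\delta}=\frac{c(z)}{\delta}+\langle n,e\rangle+\O(\ell r).
\end{equation}
By \eqref{eq:local}, $S_\delta(e)=\sigma n+\O(\ell r)$ for some $\sigma\in\{-1,0,1\}$, which we call its \emph{vote}. By \eqref{eq:test}, there is an absolute constant $C$ such that
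\begin{equation}\label{eq:vote}
\sigma=\sign\langle n,e\rangle\qquad\text{whenever}\quad|\langle n,e\rangle|>|c(z)|/\delta+C\ell r.
\end{equation}

Write $b_j=a_1+\iota_jn+\O(\ell r)$ for $j=1,2$, where $\iota_j\in\{0,1\}$ is the label minus one. Let $v_k$ be the mixing iterates, and put
\[
\Theta_k=\langle n,v_k-a_1\rangle,\qquad t=\langle n,y-z-a_1\rangle.
\]
The component of $v_k-a_1$ orthogonal to $n$ is always $\O(\ell r)$. By \eqref{eq:kkt},
\begin{equation}\label{eq:t}
t=\theta+\langle n,p-z\rangle=\theta+c(p)-c(z)+\O(\ell r).
\end{equation}
Up to $\O(\ell r)$, the three arguments of $S$ have components $\Theta_k-t$, $\Theta_k-\iota_1$, and $\Theta_k-\iota_2$ along $n$.

We will prove that
\begin{equation}\label{eq:goal}
|\Theta_N-\theta|=\O(\ell r).
\end{equation}
The following \emph{majority property} is sufficient: for some $\omega=\O(\ell r)$, at least two votes equal $\sign(\Theta_k-\theta)$ whenever $|\Theta_k-\theta|>\omega$. The sum of the three votes then has that sign and magnitude at least $1$, and its magnitude never exceeds $3$. Also $|\Theta_0-\theta|\le4$. So Lemma~\ref{lem:relay}, applied to $\pm(\Theta_k-\theta)$ with $b=4/5$, gives \eqref{eq:goal}.

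\emph{Alternative (a).} Here $|c(z)|/\delta=\O(\ell r)$ at both radii. Let $\clip$ denote projection onto $[0,1]$. By \eqref{eq:kkt}, $\clip(\theta+c(p))=\theta$. Hence \eqref{eq:t} gives $\clip(t)=\theta+\O(\ell r)$.

If $\iota_1\ne\iota_2$, the median of $t,\iota_1,\iota_2$ equals $\clip(t)$. If both are $0$, applying \eqref{eq:test} to the query defining $b_2$ shows that $t\le\O(\ell r)$. If both are $1$, it shows that $t\ge1-\O(\ell r)$. In every case the median is $\theta+\O(\ell r)$, and \eqref{eq:vote} gives the majority property.

\emph{Alternative (b).} Here $\iota_1=0$, and \eqref{eq:t} gives both $t\le-c(z)+\O(\ell r)$ and $|t|=\O(r)$. At the query defining $b_2$, the value of $c/(\ell r)$ is at most
\[
c(z)\Big(\frac1{\ell r}-1\Big)+\O(\ell r)\le-\frac{A\ell r}{2}+\O(\ell r).
\]
This is negative for large $A$, so $\iota_2=0$. There are now two subcases.

If $|c(z)|\le A\ell r^2$, then $|c(z)|/r=\O(\ell r)$. By \eqref{eq:vote}, both votes at radius $r$ equal $\sign\Theta_k$ unless $|\Theta_k|=\O(\ell r)$. Since $\theta=\O(\ell r)$, the majority property holds.

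If $c(z)<-A\ell r^2$, we show by induction that every mixing query has label $1$. As long as this is so, $v_k=a_1+\O(\ell r)$. By \eqref{eq:test}, the next queries at radius $r$ have $c/r\le-A\ell r+\O(\ell r)$. Those at radius $\ell r$ have $c/(\ell r)\le-Ar+\O(r)$. Both bounds are negative for large $A$. Hence $\Theta_N=\O(\ell r)$, which is \eqref{eq:goal}.

In the three comparisons that required a large $A$, the hidden constants do not depend on $A$. We can therefore fix $A$ as an absolute constant. Finally,
\[
x^+-p=a_1+\theta n-v_N=\O(\ell r).
\]
Choosing $\ell$ small proves \eqref{eq:claim}.

\paragraph{All rounds.}
Return to the original scale. Each preliminary step gives a point within $\ell\|x-p\|+J+\zeta$ of $p$. Since $\|y-p\|\le\eta G$, the first round starts with
\[
\|x-p\|\le\ell^R\eta G+2(J+\zeta).
\]
If $J\ge2^{-R}\eta G/\ell$, this is at most $4J$, and $\zeta\le\ell rJ$ in every round. By \eqref{eq:claim}, the final error is at most $4\cdot2^{-R}J\le8\cdot2^{-R}\eta G$. Otherwise, \eqref{eq:crude} bounds the final error by $\O(2^{-R}\eta G/\ell)$. As $\ell$ is now a fixed absolute constant, the lemma follows. \qed

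\section{Proof of Theorem \ref{thm:prox}}
\begin{lemma}\label{lem:long}
Let $\Psi$ be closed, proper, and convex. Let $Q=H/\eta\ge2$ and $p=\prox_{H\Psi}(y)$. Suppose a routine $\mathcal P$ approximates $\prox_{\eta\Psi}$ within $e$ on the ball of radius $2\|y-p\|+100Qe$ about $y$. Then $\O(R\sqrt Q)$ calls to $\mathcal P$ yield a point within
\[
2^{-R}\|y-p\|+51Qe
\]
of $p$. Each call is made at a fixed affine combination of $y$ and earlier outputs, and the point returned is the last output of $\mathcal P$.
\end{lemma}
\begin{proof}
The function
\[
\Phi(x)=\min_w\Big\{\Psi(w)+\frac{\|w-x\|^2}{2\eta}\Big\}+\frac{\|x-y\|^2}{2(H-\eta)}
\]
is $\mu$-strongly convex and $Q\mu$-smooth, where $\mu=1/(H-\eta)$. Its minimizer is $\bar x=(1-1/Q)p+y/Q$, and $\prox_{\eta\Psi}(\bar x)=p$. Its gradient step is
\[
x-\frac{\nabla\Phi(x)}{Q\mu}=\Big(1-\frac1Q\Big)\prox_{\eta\Psi}(x)+\frac yQ.
\]

Let $K=\lceil4\sqrt Q\rceil$ and $\tau_k=2/(k+1)$. Starting from $z_0=x_0$, run Nesterov's method for $k=1,\dots,K$:
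\[
\begin{aligned}
y_k&=(1-\tau_k)x_{k-1}+\tau_kz_{k-1},\\
x_k&=(1-1/Q)\,\mathcal P(y_k)+y/Q,\\
z_k&=z_{k-1}+(x_k-y_k)/\tau_k.
\end{aligned}
\]
Put $\Delta_k=\Phi(x_k)-\Phi(\bar x)$. An exact step from any pair $x_{k-1},z_{k-1}$ satisfies the standard inequality \cite{tseng}
\[
\Delta_k\le(1-\tau_k)\Delta_{k-1}+\frac{Q\mu\tau_k^2}{2}\big(\|z_{k-1}-\bar x\|^2-\|z_k-\bar x\|^2\big).
\]
Since $\tau_1=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, an exact step does not increase
\[
W_k=\Big(\frac{2\Delta_k}{Q\mu\tau_k^2}+\|z_k-\bar x\|^2\Big)^{1/2},\qquad W_0=\|x_0-\bar x\|.
\]
The function $\sqrt{2(\Phi-\Phi(\bar x))/(Q\mu)}$ is $1$-Lipschitz, because $\|\nabla\Phi\|^2\le2Q\mu(\Phi-\Phi(\bar x))$. An error $e$ in $x_k$ therefore changes $W_k$ by at most $\sqrt2e/\tau_k$. Summing gives $W_k\le W_0+2K^2e$. By strong convexity,
\[
\|x_K-\bar x\|\le\sqrt Q\,\tau_KW_K\le\tfrac12\|x_0-\bar x\|+K^2e.
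\]

Run this loop $R$ times, first from $y$ and then from the previous $x_K$. The final point is within $2^{-R}\|y-p\|+2K^2e$ of $\bar x$. Each $y_k$ is a convex combination of the points $z_j$, $j<k$, of its loop. By induction it lies within $\|y-p\|+4K^2e$ of $\bar x$. As $K^2\le25Q$, all calls are in the stated ball. Apply $\mathcal P$ once more to the final point and use non-expansiveness of the proximal map.
\end{proof}

To prove the theorem, take $\Psi=F$ and $\eta=\min\{\ell/L,H/2\}$, so that $Q=\O(1+HL)$. Lemma~\ref{lem:short} supplies $\mathcal P$ with $e=\O(2^{-R}\eta G)$ at a cost of $\O(R^2)$ queries. Since $\|y-p\|\le HG$ and $Q\eta=H$, the final error is $\O(2^{-R}HG)$. The total cost is $\O(\sqrt Q\,R^3)$, and all coefficients are predetermined. \qed

\section{Proof of Theorem \ref{thm:stationary}}
Let $\mathcal C=\{g\le\epsilon\}$, and let $\Pi$ be the projection onto $\mathcal C$. Let $\Psi$ equal $f$ on $\mathcal C$ and $+\infty$ elsewhere. Put $H=D^2/\epsilon$ and $p=\prox_{H\Psi}(w_1)$. Then
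\begin{equation}\label{eq:target}
f(p)+\frac{\|p-w_1\|^2}{2H}\le f(w^\ast)+\frac\epsilon2.
\end{equation}
It is enough to find a point of $\mathcal C$ within $\epsilon/(2G)$ of $p$.

The point $(\nu p+\epsilon w_1)/(\nu+\epsilon)$ is feasible for \eqref{P}. Convexity of $f$ then gives $f(p)\ge f(w^\ast)-\epsilon GD/\nu$. By \eqref{eq:target},
\[
\|p-w_1\|\le D_1:=D\sqrt{1+2GD/\nu}.
\]

\paragraph{Projections.}
Suppose $\|z-w_1\|\le4D_1$, and let $x=\Pi(z)$. By Slater's condition, $z-x=\gamma\nabla g(x)$ for some $\gamma\ge0$, with $g(x)=\epsilon$ if $\gamma>0$. Therefore
\[
\gamma\nu\le\langle z-x,x-w_1\rangle\le\tfrac14\|z-w_1\|^2\le4D_1^2.
\]
With $\Gamma=4D_1^2/\nu$, it follows that $\Pi(z)=\prox_{\Gamma[g-\epsilon]_+}(z)$.

The stationary field divided by $\rho$ is an oracle for the two-piece function $[g-\epsilon]_+$, with noise $G/\rho$. Take $\rho=4^R$. Theorem~\ref{thm:prox} gives a point $\hat x$ within a known distance $e_0=\O(2^{-R}\Gamma G)$ of $\Pi(z)$.

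Choose $R$ large enough that $s=Ge_0/\nu\le1$, and define $\tilde\Pi(z)=(1-s)\hat x+sw_1$. Then
\[
g(\tilde\Pi(z))\le(1-s)(\epsilon+Ge_0)-s\nu\le\epsilon.
\]
Since $\|\Pi(z)-w_1\|\le4D_1$, we also have
\[
\|\tilde\Pi(z)-\Pi(z)\|\le e_1:=e_0(1+4GD_1/\nu).
\]

\paragraph{Short implicit steps.}
Let $\eta=\min\{1/(2L),D/G,H/2\}$, and suppose $\|y-w_1\|\le3D_1$. The point $\prox_{\eta\Psi}(y)$ is the fixed point of the $\frac12$-contraction $x\mapsto\Pi(y-\eta\nabla f(x))$. Starting at $w_1$, repeat
\[
x\leftarrow\tilde\Pi\big(y-\eta\nabla f(x)\big)
\]
a total of $R$ times. Every argument of $\tilde\Pi$ is within $4D_1$ of $w_1$. Every $x$ lies in $\mathcal C$, so the stationary field at $x$ is exactly $\nabla f(x)$. The result lies in $\mathcal C$ and has error at most $e=4D_12^{-R}+2e_1$.

\paragraph{The long step.}
Apply Lemma~\ref{lem:long} with input $w_1$. Here $Q=H/\eta=\O(\chi)$. The ratios $D_1/D$, $\Gamma G/D$, and $GD_1/\nu$ are bounded by polynomials in $\Lambda$. Thus some $R=\O(\log(\Lambda\chi))$ ensures
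\[
s\le1,\qquad 100Qe\le D_1,\qquad 2^{-R}D_1+51Qe\le\frac{\epsilon}{2G}.
\]
The output lies in $\mathcal C$ and is within $\epsilon/(2G)$ of $p$. Since $1+\Gamma L=\O(\Lambda^2)$, the number of queries is
\[
\O\big(R\sqrt Q\cdot R\cdot\sqrt{1+\Gamma L}\,R^3\big)=\O(\Lambda\sqrt\chi\,R^5).
\]
All coefficients are predetermined, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:free}}
For a tolerance $\gamma>0$, query the same point three times, with $(\epsilon_s,\rho_s)$ equal to $(+\infty,0)$, $(\gamma,0)$, and $(\gamma,1)$. Fixed linear combinations of the answers give
\begin{equation}\label{eq:available}
\nabla f(w),\qquad \mathbb I\{g(w)>\gamma\}\nabla f(w),\qquad \mathbb I\{g(w)>\gamma\}\nabla g(w).
\end{equation}

\paragraph{The method.}
Set
\[
H=\frac{40D^2}{\epsilon},\quad M=\Big\lceil\log_2\Big(1+\frac{GH}{D}\Big)\Big\rceil,\quad
\Delta=\frac{\epsilon}{2(M+1)},\quad e=\min\Big\{\frac\Delta G,\frac D{M+1}\Big\},
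\]
and let $\gamma_j=\epsilon/2+j\Delta$. The function
\[
F_j=2^{-j}f+[g-\gamma_j]_+
\]
is a two-piece function with constants $2G$ and $2L$. By \eqref{eq:available}, we have an exact oracle for it.

Start with $y_0=w_1$. For $j=0,\dots,M$, use Theorem~\ref{thm:prox} to compute $\hat p_j$ within $e/(1+2HL)$ of $p_j=\prox_{HF_j}(y_j)$. Then set
\[
y_{j+1}=\hat p_j+H\,\mathbb I\{g(\hat p_j)>\gamma_{j+1}\}\big(2^{-j}\nabla f(\hat p_j)+\nabla g(\hat p_j)\big).
\]
Return $y_{M+1}$. By \eqref{eq:available}, this is a predetermined switching method. Both $M$ and the required $R$ are $\O(\log\chi)$, which gives the stated value of $T$.

\paragraph{Rejected stages.}
Translate so that $w^\ast=0$ and $f(w^\ast)=0$. Optimality of $p_j$ gives $\sigma_j\in[0,1]$ with
\[
y_j-p_j=H\big(2^{-j}\nabla f(p_j)+\sigma_j\nabla g(p_j)\big).
\]
Here $\sigma_j>0$ implies $g(p_j)\ge\gamma_j$, and $g(p_j)>\gamma_j$ implies $\sigma_j=1$. By convexity, for every $w$,
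\begin{equation}\label{eq:compare}
2^{-j}f(p_j)+\sigma_jg(p_j)\le2^{-j}f(w)+\sigma_jg(w)+\frac{\langle y_j-p_j,p_j-w\rangle}{H}.
\end{equation}
The last inner product is at most $\|y_j-w\|^2/4$.

Call stage $j$ \emph{rejected} if $g(\hat p_j)>\gamma_{j+1}$, and \emph{accepted} otherwise. At a rejected stage $g(p_j)>\gamma_j$, so $\sigma_j=1$. Smoothness then gives $\|y_{j+1}-y_j\|\le e$.

Consequently, $\|y_j\|\le2D$ as long as all earlier stages were rejected. If such a stage is itself rejected, then \eqref{eq:compare} with $w=0$ gives
\begin{equation}\label{eq:rejected}
2^{-j}f(p_j)+g(p_j)\le\frac{2D\|p_j\|-\|p_j\|^2}{H}.
\end{equation}
We have $f(p_M)\ge-G\|p_M\|$ and $2^{-M}GH\le D$. If all stages were rejected, \eqref{eq:rejected} would give $g(p_M)\le9D^2/(4H)<\epsilon/2$, a contradiction. So some stage is accepted.

\paragraph{The first accepted stage.}
Let $j$ be this stage. We claim that $f(p_j)\le\epsilon/40$. Taking $w=0$ in \eqref{eq:compare} gives
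\[
2^{-j}f(p_j)\le-\sigma_j\epsilon/2+D^2/H.
\]
This proves the claim if $j=0$ or $\sigma_j\ge1/4$.

Otherwise, take $w=p_{j-1}$, for which $g(w)>\epsilon/2$. Combining \eqref{eq:compare} with \eqref{eq:rejected} at stage $j-1$ gives
\[
\begin{aligned}
2^{-j}f(p_j)&\le2^{-j}f(w)+\frac{g(w)}4+\frac{(2D+\|w\|)^2}{4H}\\
&\le-\frac{g(w)}4+\frac{4D^2+8D\|w\|-\|w\|^2}{4H}
\le-\frac\epsilon8+\frac{5D^2}{H}=0.
\end{aligned}
\]
The claim follows. Since $y_{j+1}=\hat p_j$, we obtain $g(y_{j+1})\le\gamma_{j+1}$ and $f(y_{j+1})\le\epsilon/40+\Delta$.

\paragraph{Later stages.}
Suppose $g(y_i)\le\gamma_i$. Then $F_i(p_i)\le F_i(y_i)$ implies $f(p_i)\le f(y_i)$. If stage $i$ is accepted, $y_{i+1}=\hat p_i$. If it is rejected, $\|y_{i+1}-y_i\|\le e$. In both cases,
\[
g(y_{i+1})\le\gamma_{i+1},\qquad f(y_{i+1})\le f(y_i)+\Delta.
\]
By induction, $g(y_{M+1})\le\gamma_{M+1}=\epsilon$ and $f(y_{M+1})\le\epsilon/40+(M+1)\Delta<\epsilon$. \qed

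\end{document}
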